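\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\xopt}{\vx^\star}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\norm}[1]{\left\| #1 \right\|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Tuning QuantileRK: The Best Error Horizon, up to a Factor of Six, for Gaussian Systems with Independent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
QuantileRK solves linear systems with sparse corruptions and dense noise down to an error horizon. Jarman and Needell suggested shrinking this horizon by lowering the quantile, so that more of the noise is treated as corruption. We determine how much can be gained, up to a factor of six. We consider large, sufficiently tall, row-normalized Gaussian systems in $n$ unknowns, with a sufficiently small fraction of adversarial corruptions and with noise of arbitrary distribution that is independent of the matrix. The noise distribution defines an explicit scale $\tau_\star$. Small fixed quantiles give horizons arbitrarily close to $n\tau_\star^2$. Conversely, with high probability, no choice of quantiles bounded away from $0$ and $1$ brings the squared error from a distant start to below $n\tau_\star^2/6$ within $e^{c\sqrt n}$ iterations, even if the choice is adaptive and uses the true solution. For example, if a fraction $u^p$ of the noise is smaller than $u$, then such tuning can make the horizon arbitrarily small exactly when $p\le 1/2$. We also find the order of the least number of iterations needed to halve the error at scales above $\tau_\star$.
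\end{abstract}

\section{Introduction}

Tomography, signal recovery and regression all lead to overdetermined linear systems whose right-hand sides are measured imperfectly. We consider a consistent system $\mA\vx=\tilde\vb$, where $\mA\in\R^{m\times n}$ has unit rows $\va_1,\dots,\va_m$ and the solution is $\xopt$. Only $\vb=\tilde\vb+\vb^C+\vr$ is observed, where
\begin{itemize}
\item the \emph{corruption} $\vb^C$ has at most $\beta m$ nonzero entries, of any size, and
\item the \emph{noise} $\vr$ may be nonzero everywhere.
\end{itemize}

The Randomized Kaczmarz (RK) method \cite{kacz,sv} draws a uniformly random row $i$ and sets
\[
\vx_{k+1}=\vx_k-(\langle\va_i,\vx_k\rangle-b_i)\va_i .
\]
Without corruptions, the error $\ve_k=\vx_k-\xopt$ decays exponentially down to a horizon set by the noise \cite{needell}. QuantileRK, introduced in \cite{hnrs} and studied further in \cite{stein}, skips the step when the residual of row $i$ exceeds the $q$-quantile of the absolute residuals. For tall random matrices and small $\beta$, Jarman and Needell \cite{jn} proved that
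\begin{equation}\label{eq:jn}
\E\norm{\ve_k}^2\le\left(1-\frac{C_q}{n}\right)^k\norm{\ve_0}^2+C_q'\,n\norm{\vr}_\infty^2 .
\end{equation}

The algorithm does not know where noise ends and corruption begins. Accordingly, \cite[Remark II.2]{jn} proposes to count the larger entries of $\vr$ as corruptions and to lower $q$, trading speed for accuracy. The remark predicts that this may pay off for spiky noise but not for concentrated noise, and it leaves the tradeoff unquantified.

Battaglia and Ma \cite[Corollary 2]{bm} come closest to quantifying it. They replace $\norm{\vr}_\infty$ by the $(\beta m+1)$th largest measurement error, under a matrix condition that requires $\beta$ to be small. Horizon bounds for time-varying data appear in \cite{chp}, and adaptive thresholds for noiseless corrupted systems in \cite{gwrk}. Shvaiko and Rebrova \cite{sr} pass the horizon by changing the update: they average or relax the steps, and measure the accepted equations again. Lower bounds are known for the size of the subsample used to estimate the quantile \cite{ccmw}. None of these works determines how small a horizon can be obtained by choosing the quantile well.

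Here we answer that question, up to a factor of six, for large, tall Gaussian systems with few adversarial corruptions and any noise that is independent of $\mA$. The answer is not a fixed quantile of the noise. It is the largest scale $\tau_\star$ at which the smoothed fraction of noise entries below $s$ grows as fast as $\sqrt s$. A small fixed quantile reaches this scale. No adaptive choice of quantiles bounded away from $0$ and $1$ is likely to get substantially below it in polynomially many iterations.

\section{Method and Results}
\subsection{Preliminaries \& Notation}

We work under the following assumptions.

\noindent\textbf{Assumption 1.} The rows of $\mA$ are independent and uniform on the unit sphere. That is, $\mA$ is Gaussian with normalized rows.

\noindent\textbf{Assumption 2.} The entries $r_1,\dots,r_m$ are independent of each other and of $\mA$.

The $r_i$ need not be identically distributed, centered or integrable. They may be constants, so every fixed noise vector is allowed. Corruptions chosen independently of $\mA$, however numerous, can therefore be included in $\vr$. The vector $\vb^C$ may depend on $\mA$ and $\vr$. Both assumptions are more restrictive than those of \cite{jn}. Our lower bounds thus apply to the setting of \eqref{eq:jn}, while our upper bounds cover only part of it.

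Let $\xi$ be distributed as $r_I$, with $I$ uniform on $\{1,\dots,m\}$. For $s>0$ define
\begin{equation}\label{eq:L}
L(s)=\E\, e^{-\xi^2/(2s^2)},\qquad
\gamma(s)=\frac{sL'(s)}{L(s)},\qquad
\tau_\star=\sup\{s:\gamma(s)\ge 1/2\},
\end{equation}
with $\tau_\star=0$ if the set is empty. The nondecreasing function $L$ is a smoothed version of $\Prob(|\xi|\le s)$, and $\gamma$ is its local growth exponent. By dominated convergence, $\gamma$ is continuous and tends to $0$ at infinity. Hence $\tau_\star$ is finite, $\gamma(\tau_\star)=1/2$ if $\tau_\star>0$, and $\sup_{s\ge\tau}\gamma(s)<1/2$ for every $\tau>\tau_\star$.

Let $Q_q(\vx)$ be the $\lceil qm\rceil$th smallest of the numbers $|\langle\va_i,\vx\rangle-b_i|$. We write $\avg$ for the average over $i=1,\dots,m$, and $Z$ for a standard normal variable, with density $\phi$, independent of $\xi$. Positive constants $C,c$ may change between occurrences, while $c_0,c_1,C_0$ are fixed absolute constants.

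A statement holds for \emph{typical systems}, given certain parameters, if there are $C,c$ depending only on those parameters with the following property. Whenever
\[
n\ge C,\qquad m\ge Cn,\qquad \beta\le c,
\]
the statement holds for all $\xopt$ and all $\vb^C$, with probability at least $1-3e^{-cm}$ over $(\mA,\vr)$. Probabilities and expectations involving the iterates refer to the randomness of the algorithm only. We write $\E_k$ for the expectation over the row drawn at step $k$.

\subsection{QuantileRK with Adaptive Thresholds}

Algorithm~\ref{alg} lets the threshold change at every step. The threshold may depend on the data, the history, extra randomness, and even on $\xopt$ and $\vr$. It must only be chosen before the row is drawn. The choice $T_k=Q_q(\vx_k)$ is QuantileRK$(q)$ with the full residual, as analyzed in \cite{jn}.

\begin{algorithm}
\caption{QuantileRK with adaptive thresholds}\label{alg}
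\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
\State choose a threshold $T_k\in[0,\infty]$
\State draw $i$ uniformly from $\{1,\dots,m\}$
\If{$|\langle\va_i,\vx_k\rangle-b_i|\le T_k$}
\State $\vx_{k+1}=\vx_k-(\langle\va_i,\vx_k\rangle-b_i)\va_i$
\Else
\State $\vx_{k+1}=\vx_k$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
Let Assumptions 1 and 2 hold. Let $\delta\in(0,1/2)$ and $\tau>0$ satisfy $\gamma(\tau)\ge1/2$ and $L(\tau)\ge\delta$, and suppose that $\bar q:=\Prob(|\xi|\le\tau/\delta)-\delta$ is at least $\delta$. For typical systems, given $\delta$, every run of Algorithm~\ref{alg} with $\norm{\ve_0}\ge2\tau\sqrt n$ and $Q_\delta(\vx_k)\le T_k\le Q_{\bar q}(\vx_k)$ for all $k$ satisfies
\[
\Prob\left(\min_{k\le N}\norm{\ve_k}^2<\frac{n\tau^2}{6}\right)\le(N+1)e^{-c\sqrt n}\qquad\text{for all }N,
\]
where $c>0$ depends only on $\delta$.
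\end{theorem}

For a fixed noise distribution with $\tau_\star>0$, we may take $\tau=\tau_\star$ and any small $\delta$. The permitted range of quantiles $[\delta,\bar q]$ increases to $(0,1)$ as $\delta\to0$. The next theorem applies to every $\tau>\tau_\star$, and shows that a single fixed quantile comes within the factor six.

\begin{theorem}\label{thm:upper}
Let Assumptions 1 and 2 hold. Let $\delta\in(0,1/2)$ and $\tau>0$ satisfy $\gamma(s)\le1/2-\delta$ for all $s\ge\tau$, and let $0<q\le c_0\sqrt\delta\,L(\tau)$. For typical systems, given $\delta$ and $q$, the iterates of QuantileRK$(q)$ from any $\vx_0$ satisfy
\[
\E\norm{\ve_k}^2\le\left(1-\frac{c_1\delta q^3}{n}\right)^k\norm{\ve_0}^2+(1+\delta)\,n\tau^2 .
\]
\end{theorem}

The same function $L$ gives the price in speed.

\begin{theorem}\label{thm:speed}
Let Assumptions 1 and 2 hold, and let $L(\tau)\ge\ell>0$. Start from $\norm{\ve_0}=2\tau\sqrt n$, and let $N_\tau$ be the first $k$ with $\norm{\ve_k}\le\tau\sqrt n$.
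\begin{enumerate}
\item[(i)] For typical systems, given $\ell$, every choice of thresholds $T_k\in[0,\infty]$ has $\E N_\tau\ge n/L(2\tau)$.
\item[(ii)] Suppose that $\tau$ and $\delta$ are as in Theorem~\ref{thm:upper}. For typical systems, given $\ell$ and $\delta$, QuantileRK$(q)$ with $q=c_0\sqrt\delta\,L(\tau)$ has $\E N_\tau\le C_0\delta^{-5/2}\,n/L(2\tau)$.
\end{enumerate}
\end{theorem}

\begin{remark}
In the setting of Theorem~\ref{thm:lower}, any bound of the form \eqref{eq:jn} must have a horizon of at least $(1-o(1))n\tau^2/6$. This remains so if the contraction factor is weakened to $1-n^{-K}$ for a fixed integer $K$: take $\norm{\ve_0}=2\tau\sqrt n$ and $k=n^{K+1}$. The theorem also covers quantiles with levels in $[2\delta,\bar q-\delta]$ computed from $m_0$ independently sampled rows. By Hoeffding's inequality, this adds at most $2Ne^{-2\delta^2m_0}$ to the probability.
\end{remark}

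\begin{remark}
If $\Prob(|\xi|\le u)\ge0.6$, then $\tau_\star\le4u$. Indeed, $(t^2-1/2)e^{-t^2/2}$ is at most $-0.42$ for $|t|\le1/4$ and at most $0.58$ everywhere. Its mean at $t=\xi/s$, which equals $L(s)(\gamma(s)-1/2)$, is therefore negative for $s>4u$. Section~\ref{sec:ex} shows that $\tau_\star$ can be far smaller than any fixed quantile of $|\xi|$.
\end{remark}

\subsection{Proof of Main Result}

We first reduce the expected change in the squared error to a Gaussian integral. Calculations of this type are classical for adaptive filters with error nonlinearities \cite{as}, and related ones are used for streaming QuantileRK in \cite{stream}. The new work is in Lemmas~\ref{lem:two} and~\ref{lem:ode}. For any noise distribution, they locate a scale near $\tau$ at which the integral is positive for \emph{all} thresholds at once.

For a scale $s>0$, write $t=\xi/s$ and $W=Z-t$. For $h\ge0$ put
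\[
\Pi(s,h)=\Prob(|W|\le h),\qquad D(s,h)=\E\left[W(W-2Z)\one_{|W|\le h}\right].
\]
For a point $\vx$ with error $\ve=\vx-\xopt\ne0$, the empirical counterparts are built from
\[
s=\frac{\norm{\ve}}{\sqrt n},\qquad z_i=\frac{\langle\va_i,\ve\rangle}{s},\qquad w_i=\frac{\langle\va_i,\vx\rangle-b_i}{s},\qquad F_i(h)=w_i(w_i-2z_i)\one_{|w_i|\le h}.
\]
An iteration from $\vx$ with threshold $hs$ and row $i$ changes $\norm{\ve}^2$ by exactly $s^2F_i(h)$. Note that
\begin{equation}\label{eq:F}
|z_i|\le\sqrt n,\qquad F_i(h)\ge-z_i^2,\qquad |F_i(h)|\le h(h+2|z_i|).
\end{equation}

\begin{lemma}\label{lem:unif}
Let $\eta\in(0,1)$ and $B\ge1$. For typical systems, given $\eta$ and $B$, the following hold for every $\vx\ne\xopt$:
\begin{enumerate}
\item[(a)] $\avg z_i^2\le2$, and $\avg z_i^2\one_{|z_i|>B/2}\le\E[Z^2\one_{|Z|>B/2}]+\eta$;
\item[(b)] $|\avg\one_{|w_i|\le h}-\Pi(s,h)|\le\eta$ for all $h\ge0$;
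\item[(c)] $|\avg F_i(h)-D(s,h)|\le\eta$ for all $h\in[0,B]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varepsilon\in(0,\eta)$ be chosen below. The vectors $\sqrt n\va_i$ are isotropic with bounded subgaussian norm. Hence $\sqrt n\norm{\mA}\le\sqrt m+C(\sqrt n+u)$ with probability at least $1-2e^{-u^2}$ \cite[Theorems 3.4.6 and 4.6.1]{hdp}. Taking $u=c\sqrt m$ gives $\avg z_i^2\le1+\varepsilon$ for all $\vx$.

Suppose first that $\vb^C=0$, and let $R\subset\R^2$ be a product of two intervals. The condition $(z_i,w_i)\in R$ says that $(\va_i,r_i)$ lies in an intersection of at most four half-spaces of $\R^{n+1}$. These intersections form a class of VC dimension $O(n)$. The expected largest deviation of their empirical frequencies from their means is therefore at most $C\sqrt{n/m}$. This is \cite[Theorem 8.3.23]{hdp}, whose proof by symmetrization needs only independence of the samples. By the bounded differences inequality, the largest deviation is at most $\varepsilon/3$ with probability at least $1-e^{-cm}$.

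The mean frequency is $\Prob((Z_n,Z_n-t)\in R)$, where $Z_n$ is a coordinate of $\sqrt n\va_1$ and is independent of $t$. The density of $Z_n$ tends to $\phi$ pointwise, so $Z_n\to Z$ in total variation. A nonzero $\vb^C$ changes each frequency by at most $\beta$. Thus, for typical systems,
\begin{equation}\label{eq:rect}
|\avg\one_{(z_i,w_i)\in R}-\Prob((Z,W)\in R)|\le\varepsilon\qquad\text{for all $\vx\neq\xopt$ and all $R$.}
\end{equation}
This gives (b).

For (c), let $K\ge1$. By \eqref{eq:F}, the region $|z|>K$ contributes at most $2B(B+2)/K$ in absolute value to each of $\avg F_i(h)$ and $D(s,h)$. Choose $K$ to make this at most $\eta/5$. On $[-K,K]\times[-h,h]$, approximate $w(w-2z)$ to within $\eta/5$ by a step function on a rectangular grid. The number of cells and the values of the step function are bounded in terms of $\eta$ and $B$. So \eqref{eq:rect} gives (c) if $\varepsilon$ is small enough. Finally, apply the same approximation to $z^2\one_{|z|\le B/2}$, and subtract the result from $\avg z_i^2\le1+\varepsilon$. This gives the second part of (a).
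\end{proof}

Next we expand $D$ in the moments of a reweighted noise distribution. At scale $s$, define
\[
\Et f(t)=\frac{\E[f(t)e^{-t^2/2}]}{L(s)},\qquad \mu_j=\mu_j(s)=\Et\, t^{2j},\qquad v_j=v_j(h)=\E[Z^{2j}\one_{|Z|\le h}].
\]
Then $\mu_0=1$ and $\mu_1=\gamma(s)$. Integration by parts gives $v_{j+1}\le(2j+1)v_j$.

\begin{lemma}\label{lem:series}
Let
\[
H(y)=\Et\left[\frac{2t\sinh(ty)}{y}-\cosh(ty)\right]=\sum_{j\ge0}\left(\frac{2\mu_{j+1}}{2j+1}-\mu_j\right)\frac{y^{2j}}{(2j)!}.
\]
Then, for $0\le h<\infty$,
\begin{align}
\frac{\Pi(s,h)}{L(s)}&=\int_{-h}^h\phi(y)\,\Et\cosh(ty)\,dy,\label{eq:Pi}\\
\frac{D(s,h)}{L(s)}&=\int_{-h}^hy^2\phi(y)H(y)\,dy=-v_1+\sum_{j\ge1}\frac{4jv_j-v_{j+1}}{(2j)!}\,\mu_j.\label{eq:D}
\end{align}
The coefficients of $\mu_1,\mu_2,\dots$ in \eqref{eq:D} are nonnegative. In particular, $D(s,h)\ge-L(s)$.
\end{lemma}

\begin{proof}
Given $t$, the variable $y=t-Z$ has density $\phi(t-y)=\phi(y)e^{ty-t^2/2}$, and $W(W-2Z)=2ty-y^2$. Hence
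\begin{equation}\label{eq:Dint}
D(s,h)=\E\int_{-h}^h(2ty-y^2)\phi(t-y)\,dy,
\end{equation}
and likewise $\Pi(s,h)=\E\int_{-h}^h\phi(t-y)\,dy$. Keeping the even parts of the integrands gives the two integral formulas. The series converge absolutely because $t^2e^{h|t|-t^2/2}$ is bounded, so we may collect the terms containing each $\mu_j$. Finally, $4jv_j-v_{j+1}\ge(2j-1)v_j\ge0$ and $v_1\le1$.
\end{proof}

A form of Descartes' rule of signs will reduce all thresholds to the single case $h=\infty$.

\begin{lemma}\label{lem:sign}
Let $G(y)=\sum_jg_jy^{2j}$ be an entire function of at most exponential growth, with real coefficients, in which no positive coefficient comes after a negative one. If $\int_\R y^2\phi\, G\ge0$, then $\int_{-h}^hy^2\phi\, G\ge0$ for all $h>0$.
\end{lemma}

\begin{proof}
This is clear if no coefficient is negative. Otherwise let $g_J$ be the first negative one. Then $y^{-2J}G(y)$ is nonincreasing on $(0,\infty)$, so $G$ stays negative once it becomes negative. As a function of $h$, the integral starts at $0$, is first nondecreasing and then nonincreasing, and has a nonnegative limit.
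\end{proof}

Call a scale $\sigma$ an \emph{$\varepsilon$-barrier} if $D(\sigma,h)\ge\varepsilon v_2(h)$ for all $h>0$. Two moments suffice to detect one.

\begin{lemma}\label{lem:two}
If $\mu_1(\sigma)\ge1/2$ and $\mu_2(\sigma)\ge9/8$, then $\sigma$ is an $L(\sigma)/240$-barrier.
\end{lemma}

\begin{proof}
Let $x=\mu_2/\mu_1$. By Cauchy--Schwarz the ratios $\mu_{j+1}/\mu_j$ are nondecreasing, so $\mu_j\ge\mu_1x^{j-1}$ for $j\ge1$. By Lemma~\ref{lem:series}, replacing each $\mu_j$ by this lower bound does not increase \eqref{eq:D}. Therefore $D(\sigma,h)\ge L(\sigma)\int_{-h}^hy^2\phi\, G$, where
\[
G(y)=2\mu_1-1+\mu_1\sum_{j\ge1}x^{j-1}\left(\frac{2x}{2j+1}-1\right)\frac{y^{2j}}{(2j)!}.
\]
No positive coefficient of $G$ comes after a negative one. Collecting terms as in \eqref{eq:D}, with $v_j(\infty)=(2j-1)!!$, gives
\[
\int_\R y^2\phi\, G=-1+\mu_2\sum_{j\ge1}\frac{(2j-1)x^{j-2}}{2^jj!}
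\ge-1+\mu_2\left(\frac1{2x}+\frac38+\frac{5x}{48}+\frac{7x^2}{384}+\frac{3x^3}{1280}\right).
\]
The tangent lines at $x=3/2$ give $x^2\ge3x-9/4$ and $x^3\ge\frac{27}{4}(x-1)$. The bracket is thus at least
\[
\frac1{2x}+0.174x+0.318\ge\sqrt{0.348}+0.318>0.9 .
\]
Hence $\int_\R y^2\phi\, G\ge-1+0.9\cdot\frac98=\frac1{80}$.

If $\mu_1\ge2/3$, the constant term of $G$ is at least $1/3$. Lemma~\ref{lem:sign} applies to $G-1/80$ and gives $\int_{-h}^hy^2\phi\, G\ge v_1/80\ge v_2/240$.

If $\mu_1<2/3$, the constant term is still nonnegative, and the coefficient of $y^2$ is $\mu_2/3-\mu_1/2\ge1/24$. Since $\E Z^4=3$, Lemma~\ref{lem:sign} applies to $G-y^2/240$ and gives the same bound.
\end{proof}

The condition on $\mu_2$ may fail at $\tau$. While it fails, however, $\mu_1$ must grow quickly as the scale decreases, and this cannot last.

\begin{lemma}\label{lem:ode}
If $\gamma(\tau)\ge1/2$, then some $\sigma\in[\tau/\sqrt6,\tau]$ is an $L(\tau)^6/240$-barrier.
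\end{lemma}

\begin{proof}
Put $s=\tau e^{-u/2}$, so that $d(t^2)/du=t^2$. Differentiating $\mu_1=\E[t^2e^{-t^2/2}]/\E[e^{-t^2/2}]$ gives
\[
\frac{d\mu_1}{du}=\mu_1+\frac{\mu_1^2}{2}-\frac{\mu_2}{2}.
\]
Let $g=\mu_1-1/2$, so that $g(0)\ge0$. Wherever $\mu_2\le9/8$, we have
\begin{equation}\label{eq:ode}
\frac{dg}{du}\ge\frac1{16}+\frac32g .
\end{equation}
Thus $g(u)\ge(e^{3u/2}-1)/24\ge0$ up to and including the first $u\ge0$ at which $\mu_2\ge9/8$. That first $u$ exists and is at most $\log6$. Otherwise, at $u=\log6$ we would have $\mu_1\ge1/2+(6^{3/2}-1)/24>1.07$, and hence $\mu_2\ge\mu_1^2>9/8$.

The corresponding scale $\sigma$ satisfies the hypotheses of Lemma~\ref{lem:two}. By Jensen's inequality, $L(\sigma)\ge L(\tau/\sqrt6)\ge L(\tau)^6$.
\end{proof}

It remains to show that a barrier is hard to cross. We use a standard exponential drift argument; see \cite{hajek}.

\begin{lemma}\label{lem:trap}
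Let $\sigma$ be an $\varepsilon$-barrier with $\varepsilon\in(0,1)$, and suppose that $q'=\Prob(|\xi|\le\sigma/\varepsilon)-\varepsilon\ge\varepsilon$. For typical systems, given $\varepsilon$, every run with $\norm{\ve_0}\ge2\sigma\sqrt n$ and $Q_\varepsilon(\vx_k)\le T_k\le Q_{q'}(\vx_k)$ for all $k$ satisfies
\[
\Prob\left(\min_{k\le N}\norm{\ve_k}^2<n\sigma^2\right)\le(N+1)e^{-c\sqrt n},
\]
where $c>0$ depends only on $\varepsilon$.
\end{lemma}

\begin{proof}
All constants in this proof depend only on $\varepsilon$. Choose $B$ with $\Prob(|Z|>B-1/\varepsilon)\le\varepsilon/2$. Apply Lemma~\ref{lem:unif} with this $B$ and with $\eta=\varepsilon v_2(\varepsilon/2)/3\le\varepsilon/2$.

Consider an iterate with scale $s\ge\sigma$, and write $T_k=hs$. Since $\Pi(s,B)\ge q'+\varepsilon/2$, Lemma~\ref{lem:unif}(b) gives $h\le B$. Since $\Pi(s,h)\le2\phi(0)h\le h$, it also gives $h\ge\varepsilon-\eta\ge\varepsilon/2$.

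For $h\in[\varepsilon/2,B]$ we have $D(\sigma,h)\ge3\eta$. By \eqref{eq:Dint} and the decay of $\phi$, the derivative of $D(s,h)$ with respect to $\log s$ is bounded in terms of $B$ alone. So there is a constant $\rho\in(0,1)$ such that $D(s,h)\ge2\eta$ for these $h$ whenever $1\le s^2/\sigma^2\le1+\rho$.

Let $Y_k=\norm{\ve_k}^2/\sigma^2$ and $\Delta=Y_{k+1}-Y_k$. Suppose first that $n\le Y_k\le(1+\rho)n$. Then Lemma~\ref{lem:unif} and \eqref{eq:F} give
\[
\E_k\Delta\ge\eta,\qquad \E_k\Delta^2\le C,\qquad |\Delta|\le C\sqrt n .
\]
Take $\theta=c/\sqrt n$, with $c$ so small that $\theta|\Delta|\le1$ and $\theta C\le\eta$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, we obtain $\E_ke^{-\theta\Delta}\le1$.

Suppose next that $Y_k>(1+\rho)n$. The step has length at most $Bs$, so for large $n$,
\[
Y_{k+1}\ge(1-B/\sqrt n)^2Y_k\ge(1+\rho/2)n .
\]

Let $V_k=e^{-\theta(Y_k-n)}$, stopped at the first time that $Y_k<n$. The two cases give $\E V_{k+1}\le\E V_k+e^{-\theta\rho n/2}$, and $V_0\le e^{-3\theta n}$. Thus $\E V_N\le(N+1)e^{-\theta\rho n/2}$. On the event in question $V_N\ge1$, so Markov's inequality completes the proof.
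\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:ode}, there is an $\varepsilon$-barrier $\sigma\in[\tau/\sqrt6,\tau]$ with $\varepsilon=\delta^6/240$. We have $\varepsilon\le\delta$ and $\sigma/\varepsilon\ge\tau/\delta$, so $[\delta,\bar q]\subset[\varepsilon,q']$. Now apply Lemma~\ref{lem:trap}.
\end{proof}

\subsection{Proofs of the Horizon and Speed Guarantees}

We will use the elementary bound
\begin{equation}\label{eq:mass}
\Prob(|\xi|\le s)\ge\E[(1-t^2)e^{-t^2/2}]=(1-\gamma(s))L(s).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first estimate $D$ and $\Pi$ at a scale $s\ge\tau$, with absolute constants. Since $\gamma\le1/2$ on $[s,2s]$,
\[
\Et\, e^{3t^2/8}=L(2s)/L(s)\le\sqrt2 .
\]
Hence $\Et[(1+t^4)e^{|t|}]\le C$. Using $\sinh(u)/u\le1+u^2e^{|u|}$, we get for $|y|\le1$
\[
H(y)\le2\gamma(s)-1+Cy^2\le-2\delta+Cy^2,\qquad 1\le\Et\cosh(ty)\le C .
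\]
Put $h_0=6c_0\sqrt\delta$, with $c_0$ so small that $h_0\le1$ and $H\le-\delta$ on $[-h_0,h_0]$. By Lemma~\ref{lem:series}, for $h\le h_0$,
\begin{equation}\label{eq:small}
D(s,h)\le-c\delta L(s)h^3,\qquad L(s)h/3\le\Pi(s,h)\le CL(s)h .
\end{equation}

Apply Lemma~\ref{lem:unif} with $B=1$ and $\eta\le q/2$. Let $\vx_k$ have scale $s\ge\tau$, and write $Q_q(\vx_k)=hs$. Since $\Pi(s,h_0)\ge L(\tau)h_0/3\ge2q$, we have $h\le h_0$. Since $\Pi(s,h)\ge q/2$, we have $h\ge cq/L(s)$. So \eqref{eq:small} gives $D(s,h)\le-2\kappa/L(s)^2$, where $\kappa=c_1\delta q^3$ for an absolute constant $c_1\le1$. Requiring also $\eta\le\kappa$, we obtain
\begin{equation}\label{eq:drift}
\E_k\norm{\ve_{k+1}}^2-\norm{\ve_k}^2\le-\frac{\kappa s^2}{L(s)^2}\le-\frac\kappa n\norm{\ve_k}^2\qquad(s\ge\tau).
\end{equation}

If $0<s<\tau$, then \eqref{eq:mass} gives
\[
\Pi(s,2\tau/s)\ge\Prob(|Z|\le1)\,\Prob(|\xi|\le\tau)\ge L(\tau)/3\ge2q .
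\]
Thus $Q_q(\vx_k)\le2\tau$, and by continuity this also holds at $\xopt$. In all cases,
\begin{equation}\label{eq:step}
Q_q(\vx_k)\le2\max(s,\tau).
\end{equation}

We now deduce the theorem from \eqref{eq:drift} and \eqref{eq:step}. Let $Y_k=\norm{\ve_k}^2/(n\tau^2)$ and $\Delta=Y_{k+1}-Y_k$. Define a convex function $f$ by $f(0)=0$ and $f'(y)=\min\{1,(y-1)_+/\delta\}$. For $y\ge0$,
\[
y-1-\delta/2\le f(y)\le yf'(y)\le y .
\]
Since $f'$ vanishes on $[0,1]$, \eqref{eq:drift} gives $f'(Y_k)\E_k\Delta\le-(\kappa/n)f(Y_k)$ in every state.

If $Y_k\le9$, then \eqref{eq:step} and Lemma~\ref{lem:unif}(a) give $\E_k\Delta^2\le C/n^2$. If $Y_k>9$, then \eqref{eq:step} gives $Y_{k+1}\ge2$ for large $n$, and $f$ is affine between $Y_k$ and $Y_{k+1}$. As $f'$ is $1/\delta$-Lipschitz, in both cases
\[
\E_kf(Y_{k+1})\le\left(1-\frac\kappa n\right)f(Y_k)+\frac{C}{\delta n^2}.
\]
By induction,
\[
\E Y_k\le\left(1-\frac\kappa n\right)^kY_0+1+\frac\delta2+\frac{C}{\delta\kappa n},
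\]
and the last term is at most $\delta/2$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
For (ii), note that $q\ge c_0\sqrt\delta\,\ell$, so the $\eta$ of the previous proof can be chosen in terms of $\ell$ and $\delta$. The function $s/L(s)$ increases on $[\tau,\infty)$, because $\gamma<1$ there. By \eqref{eq:drift}, each step before time $N_\tau$ lowers the expected squared error by at least $\kappa\tau^2/L(\tau)^2$. Optional stopping gives $\E N_\tau\le4nL(\tau)^2/\kappa$. Substituting for $\kappa$ and using $L(2\tau)\le\sqrt2L(\tau)$ proves (ii).

For (i), apply Lemma~\ref{lem:unif} with $\eta=\ell/1000$ and with $B$ so large that $\E[Z^2\one_{|Z|>B/2}]\le\eta$. Let $U_i=z_i^2\one_{|z_i|>B/2}$, so that $\avg U_i\le2\eta$ and $U_i\le n$. If $|w_i|>B$ and $|z_i|\le B/2$, then $w_i(w_i-2z_i)\ge0$. Together with \eqref{eq:F}, this shows that
\[
F_i(h)\ge F_i(\min\{h,B\})-U_i=:X_i\qquad\text{for all }h\in[0,\infty].
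\]
By Lemmas~\ref{lem:unif} and~\ref{lem:series}, $\avg X_i\ge-L(s)-3\eta$ and $\avg X_i^2\le C+4\eta n$, where $C$ depends on $B$.

Let $Y_k=\norm{\ve_k}^2/(n\tau^2)$, so that $Y_{k+1}=Y_k(1+F_i(h)/n)$. The function $\psi(y)=(4-y)_+^2$ is nonincreasing, $\psi'$ is $2$-Lipschitz and vanishes for $y\ge4$, and $y|\psi'(y)|\le8$ for $y\ge0$. If $1<Y_k\le9$, it follows that
\[
\E_k\psi(Y_{k+1})-\psi(Y_k)\le\frac{8(L(2\tau)+3\eta)}{n}+\frac{81(C+4\eta n)}{n^2}\le\frac{9L(2\tau)}{n}
\]
for large $n$. If $Y_k>9$, then $Y_{k+1}<4$ requires $z_i^2>n/2$, which has probability at most $4\eta/n$. Since $\psi\le16$ on $[0,\infty)$, the same final bound holds.

Finally, $\psi(Y_0)=0$ and $\psi(Y_{N_\tau})\ge9$. Optional stopping gives $9\,\Prob(N_\tau\le k)\le9L(2\tau)\,\E N_\tau/n$ for all $k$. If $\E N_\tau<\infty$, letting $k\to\infty$ proves (i), and otherwise there is nothing to prove.
\end{proof}

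\section{Worked Examples}\label{sec:ex}

We evaluate the theory analytically for several fixed noise distributions. Statements about the best horizon are meant in the sense of Theorems~\ref{thm:lower} and~\ref{thm:upper}. They concern typical systems, and the lower bounds concern distant starting points, quantiles in a fixed compact subset of $(0,1)$, and at most $e^{c\sqrt n}$ iterations. By a barrier we mean an $\varepsilon$-barrier for some $\varepsilon>0$.

\emph{The critical exponent is $1/2$.} Tuning can make the horizon an arbitrarily small multiple of $n$ exactly when $\tau_\star=0$. In that case $L(s)/\sqrt s$ is decreasing, and \eqref{eq:mass} gives $\Prob(|\xi|\le s)\ge L(1)\sqrt s/2$ for $s\le1$. Hence
\[
\liminf_{s\to0}\frac{\Prob(|\xi|\le s)}{\sqrt s}=0\quad\Longrightarrow\quad\tau_\star>0 .
\]
This covers every noise distribution with a bounded density, even when the system contains many nearly exact equations.

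Now let $\Prob(|\xi|\le u)=u^p$ on $[0,1]$. If $p>1/2$, then $\tau_\star>0$ by the above. Let $\chi\ge0$ satisfy $\Prob(\chi\ge u)=e^{-u^2/2}$. Then $L(s)/s^p=\E\min\{\chi^p,s^{-p}\}$ has strictly negative derivative, so $\gamma<p$ everywhere. Thus $\tau_\star=0$ if and only if $p\le1/2$. For $p<1/2$ and small $q$, Theorem~\ref{thm:upper} gives a horizon $O(nq^{2/p})$. Theorem~\ref{thm:speed} shows that the optimal halving time at a scale $\tau\le1$ is of order $n\tau^{-p}$. The implied constants depend on $p$.

\emph{Gaussian scale mixtures: the factor six disappears.} Let $\xi=SZ'$, where $Z'$ is standard normal and $S\ge0$ is independent of it. This includes Laplace, Student and Cauchy noise, and Gaussian noise with unequal variances. Reweighting $N(0,\omega)$ by $e^{-t^2/2}$ gives $N(0,\omega/(1+\omega))$ with mass $(1+\omega)^{-1/2}$. Consequently $2\gamma(s)-1$ has the sign of
\begin{equation}\label{eq:mix}
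\E\,\frac{S^2-s^2}{(S^2+s^2)^{3/2}},
\end{equation}
and $\mu_j=(2j-1)!!\,\E V^j$ for some random variable $V\in[0,1)$. Since $\E V^{j+1}\ge\E V\,\E V^j$, we have $2\mu_{j+1}/(2j+1)\ge2\gamma(s)\mu_j$. So wherever $\gamma(s)>1/2$, all coefficients of $H$ are positive and $H\ge2\gamma(s)-1$. As $v_1\ge v_2/3$, every such $s$ is a barrier.

Suppose that $\tau_\star>0$. If $\mu_2(\tau_\star)\ge9/8$, then $\tau_\star$ is a barrier by Lemma~\ref{lem:two}. Otherwise \eqref{eq:ode} shows that $\gamma>1/2$ just below $\tau_\star$. In both cases Lemma~\ref{lem:trap} applies at scales arbitrarily close to $\tau_\star$. The best horizon is therefore asymptotically \emph{equal} to $n\tau_\star^2$, where $\tau_\star$ is the largest zero of \eqref{eq:mix}.

For a closed form, let $\log S\sim N(0,\lambda^2)$ and put $y=\log(S/s)$. Then \eqref{eq:mix} is a positive multiple of $\E[S^{-1/2}\sinh(y)\cosh^{-3/2}(y)]$. Under the weight $S^{-1/2}$, the variable $y$ is normal with mean $-\lambda^2/2-\log s$. The remaining factor is odd and has the sign of $y$, so the expectation has the sign of this mean. Hence the best horizon is
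\[
n\tau_\star^2=ne^{-\lambda^2}.
\]
By comparison, $\E\xi^2=e^{2\lambda^2}$, and each fixed quantile of $\xi^2$ is at least $e^{-O(\lambda)}$ as $\lambda\to\infty$. No fixed quantile of the noise therefore describes the best horizon up to a constant factor.

\emph{Uniform noise: tuning gains nothing.} Let $\xi$ be uniform on $(-a,a)$, like the noise in the experiments of \cite{jn}. Let $s^2<a^2/3$ and $\alpha=a/s$. Integration by parts and a change of variable give
\[
\frac{\mu_{j+1}}{(2j+1)\mu_j}=1-\frac{e^{-\alpha^2/2}}{\int_0^1\exp\left(-\alpha^2u^{2/(2j+1)}/2\right)du},
\]
which decreases in $j$. So the coefficients of $H$ are positive up to some index and nonpositive afterwards. Also
\[
L(s)\int_\R y^2\phi\, H=\E t^2-1>0,
\]
which forces $H(0)>0$. Lemma~\ref{lem:sign}, applied to $H-c$ for a small $c>0$, shows that $s$ is a barrier. Thus no choice of quantiles gives a horizon asymptotically below $na^2/3$.

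When $\beta=0$, plain RK already attains this value. It satisfies
\[
\E_k\norm{\ve_{k+1}}^2=\norm{\ve_k}^2-\norm{\mA\ve_k}^2/m+\norm{\vr}^2/m ,
\]
so its horizon is at most $\norm{\vr}^2/\sigma_{\min}^2(\mA)$. This is $(1+o(1))na^2/3$ with high probability as $m/n\to\infty$.

\emph{Two-valued noise: some factor is necessary.} Let $\xi=\pm a$. Then $\gamma(s)=a^2/s^2$, so $\tau_\star^2=2a^2$. Fix $\tau>a$. As $h\to\infty$, $D(s,h)\to a^2/s^2-1\le a^2/\tau^2-1<0$, uniformly in $s\ge\tau$. Moreover,
\[
\Prob(|Z|\le h-a/s)\le\Pi(s,h)\le\Prob(|Z|\le h).
\]
For a fixed $q$ close enough to $1$, Lemma~\ref{lem:unif} therefore gives the last bound in \eqref{eq:drift} with some $\kappa>0$, and gives \eqref{eq:step} with a larger constant. The end of the proof of Theorem~\ref{thm:upper} then yields a horizon of $(1+\delta)n\tau^2$. This can be made arbitrarily close to $na^2=n\tau_\star^2/2$. So the constant $6$ in Theorem~\ref{thm:lower} cannot be replaced by any number below $2$.

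\section{Conclusion and Future Work}

For large, tall Gaussian systems with independent noise and few adversarial corruptions, one function $L$ governs the tradeoff described in \cite{jn}. The largest scale at which its growth exponent equals $1/2$ gives the best horizon, up to a factor of six. Above that scale, $n/L$ gives the order of the best halving time.

The optimal factor lies between $2$ and $6$, and we have not determined it. We have also not optimized the required ratio $m/n$ or the tolerated adversarial fraction $\beta$. It would be interesting to extend Theorem~\ref{thm:lower} to quantiles that tend to $0$ or $1$ as $n$ grows, and to find what replaces the exponent $1/2$ for coherent or structured matrices.

\end{document}
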